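# The Price of Changing the KL Coefficient: Sharp Error Cancellation for Geometric Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration with a constant Kullback–Leibler (KL) penalty cancels zero-mean errors. Geometric Value Iteration (GVI) lets the coefficient vary, and its error bound pays for this with the total variation of the inverse coefficients. We ask what changing the coefficient really costs. Under martingale errors the cost is a second difference: the weighted variation of the *ratio* of consecutive coefficients, which is zero on geometric stretches. We prove an upper bound in these terms for every predictable schedule, and a lower bound for every bounded deterministic schedule. Their dependence on the schedule matches up to one logarithm. The cost can destroy convergence. Every nonconstant periodic schedule fails on some problem with i.i.d. symmetric errors, and the error-aware rule of GVI can fail for every choice of its hyperparameters. Deleting one factor from the update removes the cost.

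## 1 Introduction

A main attraction of KL regularization in reinforcement learning is that it averages errors. With a constant coefficient, the loss of the last policy is controlled by the mean of the past evaluation errors (Azar et al., 2012; Vieillard et al., 2020a). Zero-mean errors therefore cost only $O(k^{-1/2})$ after $k$ iterations.

Kitamura, Zhu and Matsubara (2021) proposed raising the coefficient when errors are large and lowering it otherwise. Their bound contains a weighted mean of the errors, which motivates their algorithm, GVI. It also contains the total variation of the weights. This second term does not vanish if the coefficient keeps reacting to errors, as it is designed to do. The bound thus leaves a basic question open: *does a dynamic coefficient still cancel zero-mean errors, and at what rate?*

We answer this schedule by schedule. The rate is governed by a quantity that we call the *curvature* of the schedule (Theorems 2 and 3). After normalization, curvature can be as small as the square of the total variation, so many schedules converge polynomially faster than was known. When normalized curvature does not vanish, the algorithm can turn symmetric noise into a permanent bias. This happens to GVI on problems that every constant coefficient solves (Theorem 7).

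Section 2 fixes notation. Section 3 states the two bounds, and Section 4 applies the analysis to GVI and gives a repair. Section 5 works out examples, Section 6 discusses related work, and Section 7 concludes. Proofs are in the appendices.

## 2 Background and Notations

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$, where $|\mathcal A|\ge2$. It has kernel $P$, reward $r$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. All norms are sup norms, and $c$ denotes absolute constants. We write
$$\langle f,g\rangle(s)=\sum_af(s,a)g(s,a),\qquad (Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s').$$
Functions of the state are also viewed as functions of state and action. The value of a policy $\pi$ is $v_\pi$, and $v_*,q_*$ are the optimal values.

**Value iteration with a dynamic KL coefficient.** A *schedule* is a sequence $\lambda_j>0$, with weights $\eta_j=1/\lambda_j$. Starting from $q_0=0$ and the uniform policy $\pi_0$, the scheme is
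$$
\begin{aligned}
\pi_{j+1}&\propto\pi_je^{\eta_jq_j},\\
v_j&=\langle\pi_{j+1},q_j\rangle-\lambda_j\operatorname{KL}(\pi_{j+1}\|\pi_j)=\lambda_j\ln\langle\pi_j,e^{\eta_jq_j}\rangle,\\
q_{j+1}&=r+\gamma Pv_j+\epsilon_{j+1}.
\end{aligned}\tag{1}
$$
Let $L(f)=\ln\langle\pi_0,e^f\rangle$. By induction,
$$\pi_{j+1}\propto\exp\sum_{i=1}^j\eta_iq_i,\qquad \sum_{i=1}^j\eta_iv_i=L\Big(\sum_{i=1}^j\eta_iq_i\Big).\tag{2}$$
We call $\sum_{i\le j}\eta_iq_i$ the *logits*.

We assume $\|r\|\le1$ and $\|\epsilon_j\|\le1$. Other bounds reduce to these by scaling $r,\epsilon,\lambda$ together. The errors are martingale differences for a filtration $(\mathcal F_j)$ with $\mathcal F_0$ trivial. A schedule is *predictable* if $\lambda_j$ is $\mathcal F_{j-1}$-measurable, so it may react to past errors.

We study
$$\operatorname{Gap}_k=\|v_*-v_{\pi_{k+1}}\|,$$
which also bounds $\|q_*-q_{\pi_{k+1}}\|$. With indices starting at $1$, define
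$$Z_k=\sum_{j\le k}\eta_j,\qquad S_k=\Big(\sum_{j\le k}\eta_j^2\Big)^{1/2},\qquad M_k=\max_{j\le k}\eta_j,$$
$$T_k=\sum_{j<k}|\eta_{j+1}-\eta_j|,\qquad E_k=\sum_{j\le k}\eta_j\epsilon_j.$$
Up to constants and boundary terms, the known bound reads as follows. Appendix A recovers this form along the way.

**Theorem 1 (Kitamura et al., 2021).** *For every schedule,*
$$\operatorname{Gap}_k\le\frac{cH}{Z_k}\Big(\|E_k\|+\ln|\mathcal A|+H(T_k+M_k)\Big).\tag{3}$$

In all our examples the actions are $+$ and $-$, the state $\bot$ is absorbing, and $\xi_1,\xi_2,\dots$ are independent uniform signs. Unspecified rewards and errors are zero. If only one transition is given for a state, both actions share it.

## 3 Error Cancellation under Dynamic KL Regularization

We begin with a five-state example.

- At $x$, action $+$ leads to $u$. Action $-$ pays $b$ and leads to $\bot$.
- At $u$, action $\pm$ leads to $z_\pm$.
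- Both $z_+$ and $z_-$ lead to $\bot$.

The true action values at $x$ are $0$ and $b$. Fix a deterministic schedule and amplitudes $0\le m_j\le\gamma\min(\eta_j,\eta_{j+1})$, with $m_0=0$. Put $t_j=m_j\xi_j$ and
$$\epsilon_j(u,\pm)=\pm\lambda_jt_j,\qquad \epsilon_j(z_\pm,\cdot)=\mp\lambda_{j+1}t_j/\gamma.\tag{4}$$
These errors are independent over time, symmetric, and bounded by one.

The error at $z_\pm$ undoes the error at $u$ one step later, since $q_j(u,\pm)=\pm\lambda_j(t_j-t_{j-1})$. The logits at $u$ are therefore $\pm t_j$, and (2) gives
$$v_j(u)=\lambda_j(\omega_j-\omega_{j-1}),\qquad \omega_j=\ln\cosh m_j.$$
In particular $|v_j(u)|\le1$. Whatever its sign, a pulse first raises the value of $u$ and then lowers it.

State $x$ receives the rise and the fall one step late, and hence with different weights. Write $\rho_j=\eta_{j+1}/\eta_j$. The log-odds of action $+$ under $\pi_{k+1}(\cdot|x)$ are $\Gamma_k-bZ_k$, where for $k\ge2$
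$$\Gamma_k=\gamma\sum_{j<k}\eta_{j+1}v_j(u)=\gamma\sum_{j\le k-2}\omega_j(\rho_j-\rho_{j+1})+\gamma\rho_{k-1}\omega_{k-1}.\tag{5}$$
A pulse leaves no trace if the schedule is locally geometric. Otherwise it leaves a bias that does not depend on its sign. This suggests defining the *curvature*
$$C_k=\sum_{j=2}^{k-1}\eta_j\,|\bar\rho_j-\bar\rho_{j-1}|,\qquad\bar\rho_j=\min(\rho_j,2).\tag{6}$$
Our main result shows that curvature controls the bias in every MDP.

**Theorem 2 (upper bound).** *Let the schedule be predictable and let $\delta\in(0,1)$. For $\kappa\in(0,1]$ put*
$$\Phi_j(\kappa)=\sqrt{\iota_j}\,S_j+\ln|\mathcal A|+\frac{H^3(C_j+M_j)}{\kappa},\qquad \iota_j=\ln\frac{8|\mathcal S||\mathcal A|\log_2^2(2S_j/\eta_1)}{\delta}.$$
*For each $k$, with probability at least $1-\delta$,*
$$\operatorname{Gap}_k\le\frac{cH}{Z_k}\Big(\sqrt{\iota_k}\,S_k+\ln|\mathcal A|+H^3(C_k+M_k)\ln(ek)\Big).\tag{7}$$
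*For each $\kappa$, with probability at least $1-\delta$, for all $k$,*
$$\operatorname{Gap}_k\le\frac{cH}{Z_k}\max_{j\le k}\Big(\frac{Z_k}{Z_j}\Big)^{\kappa}\Phi_j(\kappa).\tag{8}$$
*For deterministic schedules, both bounds hold for $\mathbb E\operatorname{Gap}_k$ with $\iota_j=\ln(|\mathcal S||\mathcal A|)$.*

*Proof.* See Appendix A.

Bound (8) removes the logarithm when $\Phi_j$ grows like a power of $Z_j$. The example above gives the converse.

**Theorem 3 (lower bound).** *Let a deterministic schedule satisfy $\lambda_j\le\Lambda$ for all $j$, where $\Lambda\ge1$. For every $k$ there are an MDP with at most five states and two actions, and symmetric errors independent over time, such that*
$$\mathbb E\operatorname{Gap}_k\ge\frac1{Z_k}\max\Big\{\frac{3}{128}S_k,\ \frac{\gamma^3}{24\Lambda}C_k\Big\}.$$

*Proof.* See Appendix B.

Fix $n\ge5$. Let $\mathcal W_k$ be the supremum of $\mathbb E\operatorname{Gap}_k$ over admissible errors and over MDPs with at most $n$ states and $n$ actions. Since $M_k\le S_k$ and $S_k\ge1/\Lambda$, every schedule in Theorem 3 satisfies
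$$c_1\,\frac{S_k+C_k}{Z_k}\ \le\ \mathcal W_k\ \le\ c_2\,\frac{S_k+C_k}{Z_k}\,\ln(ek),\tag{9}$$
where $c_1,c_2>0$ depend only on $\gamma,\Lambda,n$. The term $S_k/Z_k$ is the standard deviation of a weighted mean of signs. The term $C_k/Z_k$ is the price of changing the coefficient.

Apart from boundary terms and constants, this price lies between $(T_k/Z_k)^2$ and $T_k/Z_k$.

**Proposition 4.** *Every schedule satisfies $C_k\le3T_k$ and $T_k^2\le4Z_k(C_k+2M_k)$.*

*Proof.* See Appendix A.

So although total variation can give the wrong rate, it gives exactly the right condition for convergence.

**Corollary 5.** *For a deterministic schedule with $\sup_j\lambda_j<\infty$, the following are equivalent:*

1. *$\mathbb E\operatorname{Gap}_k\to0$ for every MDP and all admissible errors;*
2. *$(C_k+M_k)/Z_k\to0$;*
3. *$T_k/Z_k\to0$.*

*Proof.* See Appendix B.

## 4 Consequences for Geometric Value Iteration

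The errors in (4) have time-dependent laws. For periodic schedules, i.i.d. errors are enough to cause failure.

**Theorem 6.** *For every $\gamma$ and every nonconstant periodic schedule, there is a finite MDP with the following property. If the errors are i.i.d. uniform signs at one state and zero elsewhere, then $\operatorname{Gap}_k$ converges almost surely to a positive constant.*

*Proof.* See Appendix C.

Thus alternating between two coefficients can fail although either one alone succeeds.

GVI does not fix its schedule in advance. It uses the error-aware rule
$$\lambda_j=\max\big(\alpha_1\|\epsilon_j\|,\ \alpha_2\lambda_{j-1}\big),\qquad\alpha_1>0,\quad\alpha_2\in(0,1).\tag{10}$$
Its motivating case is that of errors arriving at regular intervals. Such errors can also make it fail.

**Theorem 7.** *Fix any $\gamma,\alpha_1,\alpha_2,\lambda_0$, and put $\lambda^\circ=\alpha_1\max(\gamma,\alpha_2)$. There are five-state MDPs with symmetric errors, independent over time, on which scheme (1) with rule (10) behaves as follows.*

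*(a) For any prescribed $b$ with*
$$0<b<\gamma(1-\alpha_2)\lambda^\circ\ln\cosh(\gamma/\lambda^\circ),$$
*one such MDP has $\operatorname{Gap}_k\to b$ on every sample path.*

*(b) Another has $\liminf_k\operatorname{Gap}_k>0$ on every sample path, and has a unique optimal action at every state where the actions differ.*

*In both cases $E_k/Z_k\to0$ almost surely, and every constant coefficient gives $\operatorname{Gap}_k\to0$ almost surely.*

*Proof.* See Appendix D.

Equation (5) points to a repair. The bias arises because a value produced with weight $\eta_j$ is used with weight $\eta_{j+1}$. To prevent this, replace the evaluation step by
$$q_{j+1}=r+\gamma\frac{\lambda_{j+1}}{\lambda_j}Pv_j+\epsilon_{j+1}.\tag{11}$$
GVI is implemented in the Munchausen form of Vieillard et al. (2020b), where the bootstrap carries a factor $\lambda_j/\lambda_{j+1}$. In that form, (11) deletes the factor.

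**Proposition 8.** *With evaluation step (11), every schedule and every error sequence bounded by one satisfy*
$$\operatorname{Gap}_k\le\frac H{Z_k}\big(2\|E_k\|+4HM_k+\ln|\mathcal A|\big).$$

*Proof.* See Appendix A.

The modified algorithm converges on all the examples of Theorems 6 and 7. Its drawback is that $\|q_j\|$ is now bounded only by $2HM_j/\eta_j$. This matters when errors grow with the size of the iterates.

## 5 Examples

**Equal variation, different rates.** Let $1/2<a<1$, and keep $\gamma$ and $n$ fixed.

| Weights $\eta_j$ | $T_k$ | $C_k$ | Rate from (3) | $\mathcal W_k$ |
|---|---|---|---|---|
| $2$ | $0$ | $0$ | $k^{-1/2}$ | $\Theta(k^{-1/2})$ |
| $2+\sin(j^a)$ | $\Theta(k^a)$ | $\Theta(k^{2a-1})$ | $k^{a-1}$ | $\Theta(k^{-1/2}+k^{2a-2})$ |
| $1+2\cdot\mathbf 1\{\sin(j^a)>0\}$ | $\Theta(k^a)$ | $\Theta(k^a)$ | $k^{a-1}$ | $\Theta(k^{a-1})$ |

In the second row, Taylor expansion gives $\rho_j-\rho_{j-1}=a^2j^{2a-2}(\psi''(j^a)+o(1))$ with $\psi=\ln(2+\sin)$. In the third row, each of the $\Theta(k^a)$ jumps adds $\Theta(1)$ to $C_k$. The last column follows from Theorem 3 and from (8) with $\kappa=1/2$. At $a=3/4$ the smooth schedule keeps the full rate $k^{-1/2}$, whereas (3) gives $k^{-1/4}$.

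**Smoothing an error signal.** Let $\chi_j\in[0,1]$ be any statistic of the errors up to time $j$. Smooth it twice at rate $\nu\in(0,1)$, starting in $[0,1]$:
$$\tilde\chi_j=(1-\nu)\tilde\chi_{j-1}+\nu\chi_j,\qquad\ln\lambda_{j+1}=(1-\nu)\ln\lambda_j+\nu\tilde\chi_j.$$
The second differences of $\ln\lambda_j$ are at most $2\nu^2$ in absolute value, so $C_k\le4\nu^2Z_k$. By (8), $\limsup_k\operatorname{Gap}_k\le cH^4\nu^2$ almost surely.

With only one smoothing stage, an alternating signal gives $C_k/Z_k$ of order $\nu$. Theorem 3 then gives a worst-case gap of at least that order.

## 6 Related Work and Discussion

Error averaging with fixed coefficients is due to Azar et al. (2012), Kozuno et al. (2019) and Vieillard et al. (2020a), the last within the framework of Geist et al. (2019). Kozuno et al. (2022) derive nearly minimax sample complexity from it. The closest work is Kitamura et al. (2021). We know of no later improvement of their variation term under martingale errors, and of no matching lower bound for each schedule.

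Varying step sizes also appear in policy mirror descent with temporal-difference evaluation (Liu et al., 2025; Li et al., 2026) and in value mirror descent (Jia and Lan, 2026). Those methods omit the KL term from evaluation, and their analyses concern particular step-size choices. Chen (2026) shows that optimistic policy iteration can cycle when states are updated at unequal rates. Here all states share one coefficient.

Our upper bound uses three existing ideas: potential-based shaping (Ng et al., 1999), correctors from stochastic approximation (Kushner and Yin, 2003), and convexity as a source of one-sided martingale estimates (Tsitsiklis, 2002). The new step is the choice of corrector. It is the soft optimal value of an auxiliary MDP whose discount is approximately $\gamma\rho_j$, so that only *changes* of $\rho_j$ have a cost.

Proposition 4 is an inequality of Landau–Kolmogorov type. Proposition 8 is the constant-coefficient telescoping argument applied to time-varying rewards. The rise in value in our example is the usual maximization bias (Thrun and Schwartz, 1993), and Theorem 6 is an analogue of Parrondo's paradox (Harmer and Abbott, 1999).

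The results have three limits. The factor $H^4$ on the curvature term is not claimed to be sharp, and (3) can be smaller for rough schedules. We do not characterize schedules with unbounded $\lambda_j$. Finally, the counterexamples use structured additive errors, so they do not establish failure under the sampling errors of a generative model.

## 7 Conclusion

Under martingale errors, changing the KL coefficient costs an amount determined by how far the schedule is from geometric. This gives the worst-case rate of every bounded deterministic schedule up to a logarithm, and an exact condition for convergence. An error-aware rule can reduce the cost by smoothing its coefficient to second order, or remove it by using (11).

## Appendix A. Proofs of the Upper Bounds

Write $K_k=C_k+2M_k$.

### Proof of Proposition 4

We have $\eta_j|\bar\rho_j-1|\le|\eta_{j+1}-\eta_j|$. Considering separately $\rho_{j-1}\le2$ and $\rho_{j-1}>2$, we also have $\eta_j|\bar\rho_{j-1}-1|\le2|\eta_j-\eta_{j-1}|$. Hence $C_k\le3T_k$.

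Put $\phi_j=\bar\rho_j-1\in(-1,1]$. For $k\ge2$, summation by parts gives
$$\sum_{j<k}(\eta_{j+1}-\eta_j)\phi_j=\eta_k\phi_{k-1}-\eta_1\phi_1+\sum_{j=2}^{k-1}\eta_j(\phi_{j-1}-\phi_j)\le K_k.$$
Each term on the left is nonnegative. If $|\rho_j-1|>\theta$, where $\theta\in(0,1]$, the term is at least $\theta\eta_j|\rho_j-1|$. Therefore
$$\sum_{j<k}\eta_j\big(|\rho_j-1|-\theta\big)_+\le K_k/\theta,\tag{12}$$
and so $T_k\le\theta Z_k+K_k/\theta$. If $K_k\le Z_k$, take $\theta=\sqrt{K_k/Z_k}$. Otherwise use $T_k\le2Z_k$. ∎

### Two lemmas on soft values

The map $L$ is nonexpansive and commutes with adding a function of the state. If $\mu\propto e^f$, then
$$L(f+g)\ge L(f)+\langle\mu,g\rangle,\qquad \max_af-\ln|\mathcal A|\le L(f)\le\langle\mu,f\rangle.\tag{13}$$

For $\beta\in[0,1)$ and $R\in\mathbb R^{\mathcal S\times\mathcal A}$, let $V_\beta(R)$ be the fixed point of $V\mapsto L(R+\beta PV)$. Associate with $(\beta,R)$ the policy $\mu\propto\exp(R+\beta PV_\beta(R))$ and the linear map
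$$Nf=(I-\beta P^\mu)^{-1}\langle\mu,f\rangle,\qquad\text{where }P^\mu v=\langle\mu,Pv\rangle.$$

**Lemma 9.** *For $f\in\mathbb R^{\mathcal S}$, $B\in\mathbb R^{\mathcal S\times\mathcal A}$ and $\beta'\in[0,1)$:*

*(a) $V_\beta(R+f-\beta Pf)=V_\beta(R)+f$.*

*(b) $V_\beta(R+B)\ge V_\beta(R)+NB$, and $\|V_\beta(R+B)-V_\beta(R)\|\le\|B\|/(1-\beta)$.*

*(c) $\|V_\beta(R)\|\le\|L(R)\|/(1-\beta)$, and $\|V_{\beta'}(R)-V_\beta(R)\|\le|\beta'-\beta|\,\|V_\beta(R)\|/(1-\beta')$.*

*Proof.* Part (a) follows by substitution. By (13), the difference $U=V_\beta(R+B)-V_\beta(R)$ satisfies $U\ge\langle\mu,B\rangle+\beta P^\mu U$. Since $(I-\beta P^\mu)^{-1}$ is nonnegative, $U\ge NB$.

The fixed point of a $\beta$-contraction $\mathcal T$ lies within $\|\mathcal Tv-v\|/(1-\beta)$ of any $v$. Taking $v=0$ or $v=V_\beta(R)$ gives the three norm bounds. ∎

Let $A=q_*-v_*$. Then $\max_aA=0$ and $\|A\|\le2H$.

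**Lemma 10.** *Suppose $s=ZA+F+\gamma PL(s)$ with $Z>0$. Let $\pi\propto e^s$ and $e_0=\|F\|+\ln|\mathcal A|$. Then*
$$\|L(s)\|\le He_0,\qquad\|s-ZA\|\le He_0-\ln|\mathcal A|,\qquad Z\|v_*-v_\pi\|\le H(e_0+\|F\|).$$

*Proof.* We have $L(s)=V_\gamma(ZA+F)$, and $\|L(ZA+F)\|\le e_0$ by (13). Lemma 9(c) gives the first bound. The second follows from $1+\gamma H=H$.

The policy associated with $(\gamma,ZA+F)$ is $\pi$. The inequality $L(s)\le\langle\pi,s\rangle$ therefore yields
$$L(s)\le N(ZA+F)=Z(v_\pi-v_*)+NF,$$
which gives the third bound. ∎

### Proof of Theorem 2

**Step 1: isolating the effect of the schedule.** From (1), $\|v_j\|\le\|q_j\|\le2H$. Put $\bar q_j=q_j-v_*$ and $\bar v_j=v_j-v_*$. Both have norm at most $3H$, and
$$\bar q_{j+1}=A+\epsilon_{j+1}+\gamma P\bar v_j.$$
Let $s_j=\sum_{i\le j}\eta_i\bar q_i$ and $w_j=L(s_j)$, with $w_0=0$. By (2),
$$y_j:=w_j-w_{j-1}=\eta_j\bar v_j.$$
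Summing the recursion for $\bar q_j$ gives $s_k=Z_kA+F_k+\gamma Pw_k$, where
$$F_k=E_k+\gamma P(Y_k+\eta_1\bar v_0-y_k),\qquad Y_k=\sum_{j<k}(\rho_j-1)y_j.$$
Define $f_k=\|F_k\|+\ln|\mathcal A|+6H\eta_k$. Lemma 10 and $\|\bar v_0\|\le H$ give
$$\operatorname{Gap}_k\le\frac{2Hf_k}{Z_k},\qquad\|w_{k-1}\|\le Hf_k,\qquad f_k\le\|E_k\|+\|Y_k\|+\ln|\mathcal A|+10HM_k.\tag{14}$$
The triangle inequality gives $\|Y_k\|\le3HT_k$, which proves (3). We now bound $Y_k$ more carefully.

**Step 2: the corrector.** Fix $\kappa\in(0,1]$ and put $\theta=\kappa/(64H^2)$. Let $d_j$ be $\rho_j-1$ clipped to $[-\theta,\theta]$, and set
$$\beta_j=\gamma(1+d_j),\qquad o_j=\eta_j|\rho_j-1-d_j|.$$
Then $1/(1-\beta_j)\le2H$ and $|d_j-d_{j-1}|\le|\bar\rho_j-\bar\rho_{j-1}|$. By (12), $\sum_{j<k}o_j\le K_k/\theta$.

Let $R_j=s_j-w_{j-1}$, so that $L(R_j)=y_j$. Define $g_j=V_{\beta_j}(R_j)$ and, for $j\ge2$, $g'_j=V_{\beta_{j-1}}(R_j)$. Lemma 9(c) gives
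$$\|g_j\|,\ \|g_j'\|\le6H^2\eta_j,\qquad\|g_j-g_j'\|\le12H^3\eta_j|d_j-d_{j-1}|.\tag{15}$$
Let $\mu_j,N_j$ be associated with $(\beta_j,R_j)$. By predictability, these objects and $d_j$ are $\mathcal F_j$-measurable.

We have $\mu_j\propto\exp(Z_jA+h_j)$, where $h_j=s_j-Z_jA+\beta_jPg_j$. Lemma 10 and (15) give $\|h_j\|\le Hf_j-\ln|\mathcal A|$. The second part of (13) then gives $Z_j\|\langle\mu_j,A\rangle\|\le2Hf_j$. Since also $\|A\|\le2H$,
$$\|N_jA\|\le4H^2\min(1,f_j/Z_j).\tag{16}$$

**Step 3: a one-sided inequality.** The recursion for $\bar q_{j+1}$ gives the identity
$$R_{j+1}+y_j-\beta_jPy_j=R_j+(1+d_j)\eta_j(A+\epsilon_{j+1})+\eta_j(\rho_j-1-d_j)\bar q_{j+1}.$$
The last term has norm at most $3Ho_j$. Apply $V_{\beta_j}$ to both sides. Lemma 9(a,b), (16) and $1+d_j\le2$ yield
$$y_j\ge g_j-g'_{j+1}+(1+d_j)\eta_jN_j\epsilon_{j+1}-8H^2\eta_j\min(1,f_j/Z_j)-6H^2o_j.\tag{17}$$

**Step 4: summation.** For either sign, let $c_j=\theta\pm d_j\in[0,2\theta]$. Multiply (17) by $c_j$ and sum over $j<k$. The left side becomes
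$$\theta w_{k-1}\pm\sum_{j<k}d_jy_j.$$
The two signs will therefore bound $\sum_{j<k}d_jy_j$ from both sides.

For $k\ge2$, the corrector terms sum to
$$c_1g_1-c_{k-1}g'_k+\sum_{j=2}^{k-1}\big[(c_j-c_{j-1})g_j+c_{j-1}(g_j-g_j')\big].$$
By (15), this has norm at most
$$24\theta H^2M_k+(6H^2+24\theta H^3)C_k\le7H^2K_k.$$
The error terms sum to the martingale
$$X_k^\pm=\sum_{j<k}c_j(1+d_j)\eta_jN_j\epsilon_{j+1},$$
whose $j$th term has norm at most $8\theta H\eta_j\le\eta_j$. The terms in $o_j$ contribute at most $12H^2K_k$. Hence
$$\Big\|\sum_{j<k}d_jy_j\Big\|\le\theta Hf_k+\max_\pm\|X_k^\pm\|+19H^2K_k+\frac\kappa4\sum_{j<k}\eta_j\min(1,f_j/Z_j).$$

The part removed by clipping satisfies
$$\Big\|Y_k-\sum_{j<k}d_jy_j\Big\|\le3H\sum_{j<k}o_j\le192H^3K_k/\kappa.$$
Insert both estimates in (14), and absorb $\theta Hf_k\le f_k/2$ on the left. For all $k\ge1$,
$$f_k\le B_k+\frac\kappa2\sum_{j<k}\eta_j\min(1,f_j/Z_j),\tag{18}$$
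where
$$B_k=2\Big(\|E_k\|+\max_\pm\|X_k^\pm\|+\ln|\mathcal A|+216H^3K_k/\kappa\Big).$$

**Step 5: concentration.** Together, $E,X^+,X^-$ have at most $2|\mathcal S||\mathcal A|$ coordinates. Each is a martingale whose increments have predictable bounds. The squares of these bounds sum to at most $S_j^2$ by time $j$.

For an integer $m\ge1$, stop just before the predictable process $S_j$ exceeds $2^m\eta_1$. By the maximal Azuma–Hoeffding inequality, a stopped coordinate ever exceeds $2^m\eta_1\sqrt{2t}$ in absolute value with probability at most $2e^{-t}$.

Take $t=\ln(8|\mathcal S||\mathcal A|m^2/\delta)$ and a union bound over coordinates and $m$. At time $j$, use $m=1+\lfloor\log_2(S_j/\eta_1)\rfloor$. With probability at least $1-\delta$,
$$B_j\le c\,\Phi_j(\kappa)\quad\text{for all }j.\tag{19}$$
For a deterministic schedule no stopping is needed. Integrating the tail gives $\mathbb E\max_{i\le j}B_i\le c\,\Phi_j(\kappa)$ with $\iota_j=\ln(|\mathcal S||\mathcal A|)$.

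**Step 6: solving the recursion.** For (7), fix $k$ and take $\kappa=1/\ln(ek)$. Let $f^*=\max_{j\le k}f_j$. Since $M_k\le Z_k\le kM_k$,
$$\sum_{j\le k}\eta_j\min(1,f^*/Z_j)\le\int_0^{Z_k}\min(1,f^*/t)\,dt\le M_k+f^*\ln k.$$
Thus (18) gives $f^*\le2\max_{j\le k}B_j+M_k$. As $\Phi_j$ is nondecreasing, (14) and Step 5 prove both versions of (7).

For (8), let $G_k=\max_{j\le k}(Z_k/Z_j)^\kappa\Phi_j(\kappa)$. Then $G_j\le G_k(Z_j/Z_k)^\kappa$ for $j\le k$, and $\sum_{j\le k}\eta_jZ_j^{\kappa-1}\le Z_k^\kappa/\kappa$. Work on the event (19). If $f_j\le2cG_j$ for all $j<k$, then (18) gives
$$f_k\le cG_k+\kappa\,cG_kZ_k^{-\kappa}\sum_{j<k}\eta_jZ_j^{\kappa-1}\le2cG_k.$$
Induction and (14) prove (8). For a deterministic schedule, the same induction applies to $\mathbb Ef_k$. ∎

### Proof of Proposition 8

Identity (2) still holds, and now
$$\eta_{j+1}q_{j+1}=\eta_{j+1}(r+\epsilon_{j+1})+\gamma P\eta_jv_j.$$
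Hence $s=\sum_{j\le k}\eta_j(q_j-v_*)$ satisfies the hypothesis of Lemma 10 with $Z=Z_k$ and $F=E_k-\gamma\eta_kPv_k$. Moreover,
$$\eta_{j+1}\|v_{j+1}\|\le2\eta_{j+1}+\gamma\eta_j\|v_j\|,$$
so $\eta_k\|v_k\|\le2HM_k$. Lemma 10 gives the claim. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 5

**The term $S_k$.** Take a state $x$ leading to $\bot$. Set $r(x,+)=-\Delta$ and $\epsilon_j(x,+)=\xi_j$, where $0<\Delta\le S_k/(2Z_k)$. The log-odds of $+$ are $Q-\Delta Z_k$, with $Q=\sum_{j\le k}\eta_j\xi_j$.

Since $\mathbb EQ^4\le3S_k^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P(Q\ge S_k/2)\ge3/32$. Thus $\mathbb E\operatorname{Gap}_k\ge3\Delta/64$. Take $\Delta=S_k/(2Z_k)$.

**The term $C_k$.** Use the example of Section 3. We first show that
$$\min(\eta_j,\eta_{j+1})|\rho_j-\rho_{j+1}|\ge\tfrac12\eta_{j+1}|\bar\rho_j-\bar\rho_{j+1}|.$$
This is immediate if $\rho_j\le2$. If $\rho_j>2$, the right side vanishes unless $\rho_{j+1}<2$. In that case the left side is $\eta_{j+1}(1-\rho_{j+1}/\rho_j)\ge\eta_{j+1}(1-\rho_{j+1}/2)$, as required.

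We also have $\ln\cosh m\ge\frac13\min(m,m^2)$ for $m\ge0$. A full pulse $m_j=\gamma\min(\eta_j,\eta_{j+1})$ therefore gives
$$\gamma\omega_j|\rho_j-\rho_{j+1}|\ge\frac{\gamma^3}{6\Lambda}\eta_{j+1}|\bar\rho_j-\bar\rho_{j+1}|.\tag{20}$$
Split the indices $j\le k-2$ by the sign of $\rho_j-\rho_{j+1}$. One class carries at least half of $C_k$. Use full pulses on that class and $m_j=0$ elsewhere. By (5) and (20),
$$|\Gamma_k|\ge\frac{\gamma^3C_k}{12\Lambda}.$$
Set $b=\Gamma_k/Z_k$, which lies in $[-1,1]$ because $|v_j(u)|\le1$. Then $\pi_{k+1}(\cdot|x)$ is uniform, so $\operatorname{Gap}_k=|b|/2$ on every path. This proves Theorem 3. ∎

**Proof of Corollary 5.** Here $Z_k\to\infty$ and $M_k\le\eta_1+T_k$. Proposition 4 therefore shows that conditions 2 and 3 are equivalent. They imply condition 1 by (3), since $\mathbb E\|E_k\|=O(S_k)$ and $S_k^2\le M_kZ_k$.

Assume condition 1. The first example above, with a fixed $\Delta$, forces $S_k/Z_k\to0$. Hence $M_k/Z_k\to0$.

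Suppose that $\limsup C_k/Z_k>0$. The last term of (5) lies in $[0,\eta_k]$ and is thus $o(Z_k)$. By (20), for some sign $\varsigma$, full pulses at all $j$ with $\varsigma(\rho_j-\rho_{j+1})>0$ give
$$\limsup_k\ \varsigma\,\Gamma_k/Z_k=2b_0>0.$$
Take $b=\varsigma b_0$. Along a subsequence, the probability of the wrong action at $x$ tends to one. This contradicts condition 1. ∎

## Appendix C. Proof of Theorem 6

Let $p\ge2$ be the period, and extend the schedule periodically to all integers. Set $\xi_j=0$ for $j\le0$. Choose $0<h<\min_j\eta_j/\max_j\eta_j$, and define $a_0,\dots,a_{p+1}$ by
$$\sum_ia_iX^i=(1-X^p)(1-hX).$$

**A state with bounded log-odds.** Take a chain $z_{p+1}\to\dots\to z_0\to\bot$, with $\epsilon_j(z_0,\cdot)=\xi_j$. Then $v_j(z_i)=\gamma^i\xi_{j-i}$.

At a state $u$, let action $\pm$ lead to $z_i$ with probability $2\sigma\gamma^{-i-1}\max(\pm a_i,0)$, and to $\bot$ otherwise. These are valid probabilities for small $\sigma>0$. With $U_j=\xi_{j-1}-h\xi_{j-2}$,
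$$q_j(u,\pm)=e_j\pm\sigma(U_j-U_{j-p}),\qquad e_j=\sigma\sum_i|a_i|\xi_{j-1-i}.$$
By periodicity,
$$t_j:=\sum_{i\le j}\eta_i(U_i-U_{i-p})=\sum_{i=j-p+1}^j\eta_iU_i.$$
Equation (2) now gives
$$v_j(u)=e_j+\lambda_j\big(\ln\cosh(\sigma t_j)-\ln\cosh(\sigma t_{j-1})\big).$$
For $j\ge p+2$, the law of $t_j$ depends only on $j$ modulo $p$. Let $I$ be a block of $p$ consecutive indices greater than $p+2$. Then
$$\Psi(\sigma):=\sum_{j\in I}\mathbb Ev_j(u)=\sum_{j\in I}(\lambda_j-\lambda_{j+1})\,\mathbb E\ln\cosh(\sigma t_j).$$

**The bias is nonzero.** The coefficients of the independent signs in $t_j$ are $\eta_j$, the positive numbers $\eta_i-h\eta_{i+1}$ for $j-p<i<j$, and $-h\eta_{j+1}$. Hence
$$\max|t_j|=(1-h)Z_p+2h\eta_{j+1},$$
and this maximum is attained with probability $2^{-p}$.

Its largest value $t^*$ over $I$ occurs exactly at those $j$ for which $\eta_{j+1}$ is maximal. At these indices $\lambda_j-\lambda_{j+1}\ge0$. At least one inequality is strict, because the schedule is nonconstant. Consequently
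$$\lim_{i\to\infty}\sum_{j\in I}(\lambda_j-\lambda_{j+1})\,\mathbb E(t_j/t^*)^{2i}>0.$$
The function $\ln\cosh$ is even and analytic near zero, with infinitely many nonzero Taylor coefficients. So $\Psi$ has a nonzero Taylor coefficient, and $\Psi(\sigma)\ne0$ for all small $\sigma>0$. Fix such a $\sigma$.

**A decision that depends on the bias.** For $1\le d\le p$, put
$$b_d=\frac{\gamma^d}{Z_p}\sum_{j\in I}\eta_{j+d}\,\mathbb Ev_j(u)\in[-1,1].$$
Since $\sum_d\gamma^{-d}b_d=\Psi(\sigma)$, some $b_d$ is nonzero. Add a state $x$ whose action $+$ reaches $u$ after exactly $d$ transitions. Its action $-$ pays $b_d/2$ and leads to $\bot$.

Then $q_j(x,+)=\gamma^dv_{j-d}(u)$ for $j\ge d$. These variables are bounded, have finite-range dependence, and have eventually periodic means. By the strong law of large numbers, the log-odds at $x$ divided by $Z_k$ converge almost surely to $b_d-b_d/2=b_d/2$.

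The true difference of the action values is $-b_d/2$. Hence $\operatorname{Gap}_k\to|b_d|/2$ almost surely. ∎

## Appendix D. Proof of Theorem 7

Choose an odd $j_0$ with $\alpha_2^{j_0}\lambda_0\le\lambda^\circ$, and call the odd $j\ge j_0$ *pulse times*. In both constructions, $\|\epsilon_j\|=\max(\gamma,\alpha_2)$ at pulse times and $\epsilon_j=0$ otherwise.

From $j_0$ on, rule (10) therefore alternates between $\lambda^\circ$ and $\alpha_2\lambda^\circ$. At a pulse time, $\rho_j=1/\alpha_2$ and $\rho_{j+1}=\alpha_2$. The weights are deterministic and bounded above and away from zero, so $E_k/Z_k\to0$ almost surely. The claim about constant coefficients follows from (3) and the strong law.

Put $m=\gamma/\lambda^\circ$. Let $t_j=m\xi_j$ at pulse times and $t_j=0$ otherwise.

**(a)** Use the example of Section 3, with $\epsilon_j(u,\pm)=\pm\gamma\xi_j$ and $\epsilon_j(z_\pm,\cdot)=\mp\alpha_2\xi_j$ at pulse times. These are exactly the errors (4). By (5),
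$$\frac{\Gamma_k}{Z_k}\to\frac{\gamma(\alpha_2^{-1}-\alpha_2)\ln\cosh m}{(1+\alpha_2^{-1})/\lambda^\circ}=\gamma(1-\alpha_2)\lambda^\circ\ln\cosh m>b.$$
The probability of the wrong action at $x$ tends to one, so $\operatorname{Gap}_k\to b$.

**(b)** Take states $u_\pm,z_\pm,\bot$, with $z_\pm\to\bot$, and a small $\sigma>0$.

- At $u_\pm$, action $-$ leads to $z_\pm$.
- At either of $u_+,u_-$, action $+$ pays $-\sigma^2$. It leads to each of $u_+,u_-$ with probability $\sigma/(2\gamma)$, and otherwise to $\bot$.

Then $v_*=0$, and $+$ is strictly suboptimal at both states. At pulse times, let $\epsilon_j(u_\pm,-)=\pm\gamma\xi_j$ and $\epsilon_j(z_\pm,\cdot)=\mp\alpha_2\xi_j$.

As before, the logit of action $-$ at $u_\pm$ is $\pm t_j$. Action $+$ has a common logit $\ell_j$ at the two states. By (2),
$$\ell_{j+1}=\ell_j-\sigma^2\eta_{j+1}+\sigma\rho_j(W_j-W_{j-1}),\qquad W_j=\frac12\sum_\pm\ln\frac{e^{\ell_j}+e^{\pm t_j}}2.$$
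This recursion does not depend on the signs $\xi_j$. Outside pulse times, $W_j=\ln\frac{1+e^{\ell_j}}2$. At pulse times it exceeds this expression by $J(\ell_j)$, where
$$J(\ell)=\frac12\ln\frac{e^{2\ell}+2e^\ell\cosh m+1}{(e^\ell+1)^2}>0.$$

Below, implied constants do not depend on $j$ or $\sigma$. Since $\|v_j\|\le2H$, we have $\ell_{j+1}-\ell_j=O(\sigma)$. At a pulse time it follows that
$$W_j-W_{j-1}=J(\ell_j)+O(\sigma),\qquad W_{j+1}-W_j=-J(\ell_j)+O(\sigma).$$
Therefore
$$\ell_{j+2}-\ell_j=\sigma(\alpha_2^{-1}-\alpha_2)J(\ell_j)+O(\sigma^2).$$

Choose $\sigma$ so small that this increment is positive whenever $|\ell_j|\le1$, that all single increments are at most $1/2$ in absolute value, and that $\ell_{j_0}\ge-1$. By induction, $\ell_j\ge-1$ at every pulse time. Hence $\ell_j\ge-2$ for all $j\ge j_0$.

Action $+$ thus keeps probability at least $1/(1+e^{2+m})$, and
$$\operatorname{Gap}_k\ge\frac{\sigma^2}{1+e^{2+m}}\qquad\text{for all }k\ge j_0.\qquad∎$$
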